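\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sdata}{\sigma_{\mathrm{data}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{As}[Th]{Assumption}

\title{On approximation and estimation of Schr\"odinger potentials:\\
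a short proof by moment matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Schr\"odinger bridge from Gaussian noise to a distribution that lies near a
low-dimensional subspace. Patarusau, Puchkin, and Yakovlev proved that a ReLU network of
polylogarithmic size approximates its right log-potential, and deduced a nearly parametric rate
of estimation. Their argument rests on bounds for the derivatives of the log-potential of every
order. We give a short proof of both theorems in which the potential is never differentiated.
The log-potential is a difference of two log-Laplace transforms, and moment matching replaces
each of them by the logarithm of a short sum of exponentials. The network then has to emulate
only the univariate functions $\exp$ and $\log$. The proof also gives smaller networks, under a
condition on the time horizon that involves neither the accuracy, the sample size, nor the
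dimension.
\end{abstract}

\section{Introduction}

A Schr\"odinger bridge transports a source density $\sfp_0$ to a target density $\sfp_T$ on
$\R^D$ while staying as close as possible, in relative entropy, to a reference process. Here
$\sfp_0$ is standard Gaussian and the reference is the Ornstein--Uhlenbeck process
\[
    \mathrm{d} X_t^0 = -bX_t^0 \dd t + \sqrt\gamma \dd W_t, \quad 0<t<T,
\]
with $b,\gamma>0$. If $\sfq(y\,|\,x)$ is its transition density over $[0,T]$, the endpoints of
the bridge have the joint density $\nu_0^*(x)\sfq(y\,|\,x)\nu_T^*(y)$. The right
\emph{Schr\"odinger potential} $\nu_T^*$ determines the drift, so it is the object that a
generative model has to learn.

For targets near a $d$-dimensional subspace, Patarusau, Puchkin, and Yakovlev \cite{ppy} showed
that a network with $\mathrm{polylog}(1/\eps)$ weights can stand in for $\log\nu_T^*$ at a
Kullback--Leibler (KL) cost of $\eps$ (their Theorem~3.4). They also showed that empirical risk
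minimization attains the rate $\mathrm{polylog}(n)/n$ (their Theorem~3.6). The purpose of this
paper is to prove these two results by elementary means.

\paragraph{Related work.}
Potentials parametrized by finite Gaussian mixtures, together with a formula for the KL
divergence between couplings in terms of potentials, appear in \cite{korotin}. The estimator
studied below comes from \cite{psnb}. That paper treats a compactly supported source and a
target of finite smoothness, and it too bounds the approximation error at the level of
couplings. Analyticity of posterior means under Gaussian noise is used for network
approximation in \cite{hsz,gao}.

Our route is closer to the theory of Gaussian mixtures, where reducing a mixing measure to a
few atoms by matching moments is a classical device \cite{gvdv,saha,ma}. Differences of
log-sum-exp functions were proposed as universal approximators in \cite{cgp}. Networks for
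$\exp$ and $\log$ built from local Taylor expansions are standard, see \cite{oko,bos}. Our
statistical argument follows the Hellinger analysis of maximum likelihood \cite{wong,zhang}.

\paragraph{Comparison with the original proof.}
The approximation theorem of \cite{ppy} uses exact tensor formulas for derivatives of all
orders, a conditional sub-Gaussian estimate, and a combinatorial moment bound (Lemmata
5.1--5.3 and D.2 there). These feed a multivariate approximation theorem for H\"older classes
\cite[Theorem~5]{sh}. A stability estimate imported from \cite{psnb} (Lemma A.3 of \cite{ppy})
then converts the error into KL divergence. The estimation theorem needs, in addition, a
Bernstein condition and a localization theorem for unbounded empirical processes.

We use none of these. From \cite{ppy} we keep the reduction to dimension $d$, a lower bound
obtained from Jensen's inequality, and the idea of clipping the input and recentring the
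output; all three are proved again below. The only results we quote are the three classical
facts in Appendix~\ref{app:aux}: solvability of the Schr\"odinger system, Carath\'eodory's
theorem for integrals, and the ReLU network for a product of two numbers.

\paragraph{Contributions.}
\begin{itemize}
    \item We prove the approximation theorem by one quadrature on the whole space
    (Theorem~\ref{th:approx}). The exponent $3d+5$ in the network size drops to $d+3$.
    \item We derive the estimation theorem from a finite union bound (Theorem~\ref{th:estim}).
    \item In both theorems, the fixed inequality \eqref{eq:horizon} replaces the lower bounds on
    $bT$ required in \cite{ppy}, which grow with $1/\eps$, $n$, and $D$.
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$, and maximum
norms, $a\vee b=\max\{a,b\}$, and $x_+=x\vee0$. The squared Hellinger distance
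$H^2(\sfp,\sfp')=\int(\sqrt{\sfp}-\sqrt{\sfp'})^2$ is at most $\KL(\sfp,\sfp')$. Positive constants
$c,C$ may change from line to line. They and the constants hidden in $\lesssim$, $\asymp$, and
$\cO$ depend on nothing but $\gamma$, $b$, $d$, and the parameter $\tau$ of
Assumption~\ref{as:model}.

\paragraph{Paper structure.}
Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the theorems, and
Section~\ref{sec:ext} comments on their scope. Section~\ref{sec:insights} presents the four
lemmata behind the argument. Complete proofs are in the appendix.

\section{Problem setup}
\label{sec:setup}

Put
\[
    r=e^{-bT}, \quad s_\infty=\frac{\gamma}{2b}, \quad s=s_\infty(1-r^2).
\]
In the notation of \cite{ppy}, $s=\gamma\sigma_T^2$ and $s_\infty=\gamma\sigma_\infty^2$. In any
dimension, let $\rho$, $\sfq(\cdot\,|\,x)$, and $\omega$ be the densities of $\cN(0,I)$,
$\cN(rx,sI)$, and $\cN(0,s_\infty I)$. Set $\cT[F](x)=\int F(y)\sfq(y\,|\,x)\dd y$ and
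$\cT_\infty[F]=\int F\omega$.

A \emph{log-potential} is a measurable real function $\psi$ with $\cT[e^\psi]<\infty$ almost
everywhere. It defines a coupling $\pi_\psi$ with first marginal $\rho$ and second marginal
$\sfp_\psi$, where
\begin{equation}
\label{eq:marginal}
    \pi_\psi(x,y)=\frac{\rho(x)\sfq(y\,|\,x)e^{\psi(y)}}{\cT[e^\psi](x)},
    \quad \sfp_\psi=e^\psi g_\psi,
    \quad g_\psi(y)=\int\frac{\rho(x)\sfq(y\,|\,x)}{\cT[e^\psi](x)}\dd x.
\end{equation}
Thus $\sfp_\psi$ is the terminal density of the bridge with right potential $e^\psi$. It does not
change when a constant is added to $\psi$. The true log-potential $\psi=\log\nu_T^*$ is the
solution of $\sfp_\psi=\sfp_T$ (see Lemma~\ref{lem:system}). Given i.i.d.\ observations
$Y_1,\dots,Y_n\sim\sfp_T$ and a class $\cF$, the empirical risk minimizer of \cite{psnb,ppy} is
the maximum likelihood estimate
\begin{equation}
\label{eq:erm}
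    \widehat\psi\in\operatorname*{argmax}_{\psi\in\cF}\ \sum_{i=1}^n\log\sfp_\psi(Y_i).
\end{equation}

The class $\NN(L,W,S,B)$ consists of compositions of $L$ affine maps with the coordinatewise
activation $x\mapsto x_+$ between them. The layer widths are $W=(W_0,\dots,W_L)$, at most $S$
weights (biases included) are non-zero, and all weights lie in $[-B,B]$. We call $L$ the depth
and $S$ the size.

\section{Main results}
\label{sec:main}

We work under the two assumptions of \cite{ppy}.

\begin{As}
\label{as:model}
    The target $\sfp_T$ is the density of $Y=GZ+\sdata\xi$. Here $G\in\R^{D\times d}$,
    $G^\top G=I_d$, $\sdata\in(0,1)$, and $\xi\sim\cN(0,I_D)$. The vector $Z$ is centred,
    independent of $\xi$, and satisfies $\E\exp\{(u^\top Z)^2/\tau^2\}\leq2$ for all unit
    vectors $u$.
\end{As}

\begin{As}
\label{as:bounded}
    For some $M\geq1$, $\log\nu_T^*\leq M$ on $\R^D$, and $\cT_\infty[\log\nu_T^*]=0$.
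\end{As}

For $\sigma>0$, let $v(\sigma)$ be the positive root of $v+(rv/s)^2=\sigma^2$, and put
$a(\sigma)=\frac12\big(1/v(\sigma)-1/s\big)$. This is the coefficient used in \cite{ppy}, since
$\widetilde\sigma=rv/s$ satisfies $v=\sigma^2-\widetilde\sigma^2$ and
$s\widetilde\sigma=r(\sigma^2-\widetilde\sigma^2)$. For a log-potential $\varphi$ on $\R^d$ and
$V\in\R^{D\times d}$ with $V^\top V=I_d$, define
\[
    \psi_{\varphi,V,\sigma}(y)=\varphi(V^\top y)
    -a(\sigma)\big(\|(I_D-VV^\top)y\|^2-s_\infty(D-d)\big).
\]
We denote the density of $G^\top Y$ by $\sfp$. The following reduction is that of
\cite[Lemma~3.3]{ppy}; a direct proof is in Appendix~\ref{app:decomp}.

\begin{Lem}
\label{lem:decomp}
    If $\psi=\psi_{\varphi,V,\sigma}$, then
    \begin{equation}
    \label{eq:product}
        \sfp_\psi(y)=\sfp_\varphi(V^\top y)\,(2\pi\sigma^2)^{-(D-d)/2}
        \exp\left\{-\frac{\|(I_D-VV^\top)y\|^2}{2\sigma^2}\right\}.
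    \end{equation}
    Under Assumptions \ref{as:model} and \ref{as:bounded}, there is a log-potential $f$ on
    $\R^d$ with $\cT_\infty[f]=0$ such that $\log\nu_T^*=\psi_{f,G,\sdata}$, $\sfp_f=\sfp$, and
    $f\leq M$ almost everywhere.
\end{Lem}

Our only requirement on the time horizon is
\begin{equation}
\label{eq:horizon}
    bT\geq\tfrac12\log(1+4b/\gamma), \quad\text{or, equivalently,}\quad 2r^2\leq s.
\end{equation}
It implies $2s_\infty/(2+s_\infty)\leq s\leq s_\infty$, so that $s\asymp1$.

\begin{Th}
\label{th:approx}
    Suppose that Assumptions \ref{as:model} and \ref{as:bounded} and condition
    \eqref{eq:horizon} hold. For $\eps\in(0,1)$, put $\ell=M+\log(e/\eps)$ and
    $\Lambda=\log(e\ell/\sdata^2)$. There is $\varphi\in\NN(L,W,S,B)$ with
    \[
        L\lesssim\Lambda+\log^2\frac e\eps, \quad \log B\lesssim\Lambda, \quad
        \|W\|_\infty\vee S\lesssim\sdata^{-2d}(\ell+\Lambda)^{d+1}\log^2\frac e\eps,
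    \]
    such that $\widetilde\psi=\psi_{\varphi,G,\sdata}$ satisfies
    $\KL(\sfp_T,\sfp_{\widetilde\psi})\leq\eps$ and, for some $A\asymp\sdata^{-2}$,
    \begin{equation}
    \label{eq:constraints}
        \cT_\infty[\varphi]=0, \qquad -A(1+\|u\|^2)\leq\varphi(u)\leq2M
        \quad\text{for all } u\in\R^d.
    \end{equation}
\end{Th}

The proof is in Appendix~\ref{app:approx}. Theorem~3.4 of \cite{ppy} asserts the same with
$L\vee\log B\lesssim\ell^2\Lambda$ and
$\|W\|_\infty\vee S\lesssim\sdata^{-2d}\ell^{3d+5}\Lambda^{d+1}$, when $bT$ exceeds a large
multiple of $M+\log\ell+\log\log(e/\sdata^2)$. That condition implies \eqref{eq:horizon} because
$M\geq1$, and our bounds imply those because $\ell+\Lambda\leq2\ell\Lambda$.

For estimation, we use the class from \cite[Definition~3.5]{ppy}.

\begin{Def}
\label{def:class}
    Let $0<\smin\leq\sdata$ and $A=C\smin^{-2}$ with $C$ large enough. The class
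    $\cF_\NN(L,W,S,B,\smin)$ consists of all $\psi_{\varphi,V,\sigma}$ such that $V^\top V=I_d$,
    $\sigma\in[\smin,1]$, and $\varphi\in\NN(L,W,S,B)$ satisfies \eqref{eq:constraints}.
\end{Def}

\begin{Th}
\label{th:estim}
    Suppose that Assumptions \ref{as:model} and \ref{as:bounded} and condition
    \eqref{eq:horizon} hold. Put $\ell_n=M+\log(en)$, $\Lambda_n=\log(eD\ell_n/\smin^2)$, and
    $\kappa=M+D\smin^{-2}$. One can choose
    \[
        L\lesssim\Lambda_n+\log^2(en), \quad \log B\lesssim\Lambda_n, \quad
        \|W\|_\infty\vee S\lesssim\smin^{-2d}(\ell_n+\Lambda_n)^{d+1}\log^2(en)
    \]
    so that the following holds for each $\delta\in(0,1)$. With probability at least $1-\delta$,
    every estimate \eqref{eq:erm} over $\cF=\cF_\NN(L,W,S,B,\smin)$ satisfies
    \[
        \KL(\sfp_T,\sfp_{\widehat\psi})\lesssim
        \frac{D\kappa\log(en)\log(e/\delta)}{n\smin^{2d}}\;\ell_n^{d+5}\Lambda_n^{d+3}.
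    \]
\end{Th}

The proof is in Appendix~\ref{app:estim}. This statement contains Theorem~3.6 of \cite{ppy},
which has $\log^2(en)\,\ell_n^{3d+9}$ in place of $\log(en)\,\ell_n^{d+5}$, allows larger
networks, and also assumes $bT\gtrsim\log\log n+\kappa$.

\section{Extensions and future directions}
\label{sec:ext}

The proof of Theorem~\ref{th:approx} bounds the KL divergence between the couplings, so the
accuracy $\eps$ holds for the joint law of the two endpoints as well. We do not claim that the
factor $\sdata^{-2d}$ is optimal. Matching moments separately on small cells, as in
\cite{saha,ma}, might reduce it at the price of a longer argument.

\section{Proof insights}
\label{sec:insights}

By \eqref{eq:marginal}, $e^f=\sfp/g_f$. Both $\sfp$ and $g_f$ are Gaussian mixtures, and
multiplying them by a common factor $e^{\theta\|u\|^2/2}$ turns them into Laplace transforms of
positive measures. To approximate the logarithm of such a transform, it is enough to know how
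large it is. For $g_f$, this information comes from the first lemma.

\begin{Lem}
\label{lem:g}
    Assume \eqref{eq:horizon}. If $\varphi:\R^d\to\R$ satisfies $\cT_\infty[\varphi]=0$ and
    $\varphi\leq2M$ almost everywhere, then
    \[
        -C(M+\|u\|^2)\leq\log g_\varphi(u)\leq C-\frac{\|u\|^2}{4s}
        \quad\text{for all } u\in\R^d.
    \]
\end{Lem}

The second lemma replaces all the derivative estimates. Along with the polynomial moments we
match one exponential moment, which controls the Taylor remainder under both measures. For this
reason, an unbounded support causes no extra work.

\begin{Lem}
\label{lem:quadrature}
    Let $P(u)=\int e^{u^\top z}\dd\sfm(z)$ for a positive measure $\sfm$ on $\R^d$, and let
    $|\log P|\leq K$ on $[-2,2]^d$. For each $\eta\in(0,1)$, there are $k\asymp K+\log(e/\eta)$
    and affine functions $x_1,\dots,x_N$, with $N\leq k^d+1$ and coefficients of size $\cO(k)$,
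    such that
    \[
        \Big|\log P(u)-\log\sum_{i=1}^Ne^{x_i(u)}\Big|\leq\eta
        \quad\text{for all } u\in[-1,1]^d.
    \]
\end{Lem}

The affine functions form a single layer. The layers after it compute one explicit function,
which does not depend on the target.

\begin{Lem}
\label{lem:lse}
    For $N\geq1$ and $\eta\in(0,1)$, some ReLU network approximates
    $x\mapsto\log\sum_{i=1}^Ne^{x_i}$ within $\eta$ on all of $\R^N$. It has depth
    $\cO(\log N+\log^2(e/\eta))$, size $\cO(N\log(eN/\eta)\log^2(e/\eta))$, and weights
    $\cO(\log(eN/\eta))$.
\end{Lem}

Finally, changing the log-potential only reweights the coupling. This gives the KL bound in
Theorem~\ref{th:approx} and the finite set of majorants in the proof of Theorem~\ref{th:estim}.

\begin{Lem}
\label{lem:tilt}
    Let $\psi$ and $\psi+h$ be log-potentials.
    \begin{itemize}
        \item[(i)] If $\int|h|\,\sfp_\psi<\infty$, then
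        $\KL(\sfp_\psi,\sfp_{\psi+h})\leq\KL(\pi_\psi,\pi_{\psi+h})\leq\int(e^h-1-h)\,\sfp_\psi$.
        \item[(ii)] For each measurable $w\geq0$, there is a function $U$, depending only on
        $\psi$ and $w$, such that $\int U\leq\int e^{2w}\sfp_\psi$, and $\sfp_{\psi+h}\leq U$
        whenever $|h|\leq w$.
    \end{itemize}
\end{Lem}

The four lemmata are proved in Appendix~\ref{app:lemmata}.

\appendix

\section{Proofs of the results from Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:decomp}}
\label{app:decomp}

The functions $\rho$, $\sfq$, and $e^\psi$ factor over the range of $V$ and its orthogonal
complement, and hence so does $\pi_\psi$. The first factor is $\pi_\varphi$. In the second, with
$v=v(\sigma)$, the conditional density of $y$ given $x$ is proportional to
\[
    \sfq(y\,|\,x)e^{-a(\sigma)\|y\|^2}\propto\exp\big\{rx^\top y/s-\|y\|^2/(2v)\big\}.
\]
This is the law $\cN(rvx/s,vI)$. Since $x$ is standard Gaussian, $y$ is centred Gaussian with
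covariance $(v+(rv/s)^2)I=\sigma^2I$, which proves \eqref{eq:product}.

Lemma~\ref{lem:system} gives $f$ with $\sfp_f=\sfp$. By \eqref{eq:product} and
Assumption~\ref{as:model}, the terminal density of $\psi_{f,G,\sdata}$ is $\sfp_T$. By
uniqueness, we can add a constant to $f$ so that $\psi_{f,G,\sdata}=\log\nu_T^*$ almost
everywhere. Averaging over the orthogonal component with respect to $\cN(0,s_\infty I_{D-d})$
removes the quadratic term. Assumption~\ref{as:bounded} then yields $f\leq M$ almost everywhere
and $\cT_\infty[f]=0$.
\myendproof

\subsection{Proof of Theorem \ref{th:approx}}
\label{app:approx}

Take $f$ from Lemma~\ref{lem:decomp}, and write $g=g_f$, $\sigma=\sdata$, and $\eta=\eps/4$.

\step{Step 1: two Laplace transforms.}
We have $\sfp(u)=(2\pi\sigma^2)^{-d/2}\,\E e^{-\|u-Z\|^2/(2\sigma^2)}$. The expectation is at
most $1$ and, by Jensen's inequality, at least $e^{-(\|u\|^2+\E\|Z\|^2)/(2\sigma^2)}$. Hence
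\begin{equation}
\label{eq:p}
    |\log\sfp(u)|\lesssim\sigma^{-2}(1+\|u\|^2).
\end{equation}
Expanding the squares shows that $\sfp(u)e^{\|u\|^2/(2\sigma^2)}$ and $g(u)e^{\|u\|^2/(2s)}$ are
Laplace transforms of positive measures. Multiplying a Laplace transform by $e^{t\|u\|^2/2}$,
$t>0$, convolves its measure with $\cN(0,tI_d)$. Therefore, with $\theta=\sigma^{-2}+s^{-1}$,
\[
    P_1(u)=\sfp(u)e^{\theta\|u\|^2/2} \quad\text{and}\quad P_2(u)=g(u)e^{\theta\|u\|^2/2}
\]
are Laplace transforms as well. By \eqref{eq:p} and Lemma~\ref{lem:g}, they are finite and
positive on $\R^d$, and hence continuous. After a change of $f$ on a null set, we have
everywhere
\begin{equation}
\label{eq:f}
    f=\log\sfp-\log g=\log P_1-\log P_2, \qquad -C\sigma^{-2}(1+\|u\|^2)\leq f(u)\leq M.
\end{equation}

\step{Step 2: the network.}
Let $Q=[-R,R]^d$ with $R^2=C_1(\ell+\Lambda)$, where the constant $C_1\geq1$ is fixed in Step~3.
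By \eqref{eq:p} and Lemma~\ref{lem:g}, the functions $u\mapsto P_j(Ru)$, $j=1,2$, satisfy the
hypothesis of Lemma~\ref{lem:quadrature} with $K\lesssim\sigma^{-2}(\ell+\Lambda)$. Apply that
lemma and then Lemma~\ref{lem:lse} to each of them, with accuracy $\eta/4$ every time. Here
\[
    k\lesssim\sigma^{-2}(\ell+\Lambda), \quad N\lesssim\sigma^{-2d}(\ell+\Lambda)^d,
    \quad \log(kN)\lesssim\Lambda.
\]
Let $\bar u$ be the coordinatewise projection of $u$ onto $Q$, so that
$\bar u_i/R=(u_i/R+1)_+-(u_i/R-1)_+-1$. Feed $\bar u/R$ to the two networks and subtract their
outputs. The result is a network $f_0$ with
\begin{equation}
\label{eq:f0}
    |f_0(u)-f(\bar u)|\leq\eta \quad\text{for all } u\in\R^d.
\end{equation}
It has depth $\cO(\Lambda+\log^2(e/\eps))$, size $\cO(N(\ell+\Lambda)\log^2(e/\eps))$, and
weights $\cO(\sigma^{-2}(\ell+\Lambda))$. Once unused neurons are deleted, the bound on the size
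also bounds the width. These are the required estimates.

\step{Step 3: the error and the normalization.}
Put $h=f_0-f$, so that $|h|\leq\eta$ on $Q$. Since $\|\bar u\|\leq\|u\|$, it follows from
\eqref{eq:f} and \eqref{eq:f0} that $-C\sigma^{-2}(1+\|u\|^2)\leq f_0(u)\leq M+\eta$. Together
with Lemma~\ref{lem:g}, this gives
\[
    |h(u)|\lesssim M+\sigma^{-2}(1+\|u\|^2), \qquad
    \sfp(u)e^{h(u)}=g(u)e^{f_0(u)}\lesssim e^{M-\|u\|^2/(4s)}.
\]
Both $\sfp$ and $\omega$ are sub-Gaussian, that is,
$\int e^{c\|u\|^2}(\sfp+\omega)\lesssim1$. Consequently,
\[
    \int_{\R^d\setminus Q}\big(\sfp e^h+|h|\,\sfp+|h|\,\omega\big)\leq Ce^M\sigma^{-2}e^{-cR^2}.
\]
The constants $c,C$ do not depend on $R$, and $e^{-(\ell+\Lambda)}\leq e^{-M}\sigma^2\eps$. We
can thus fix $C_1$ so that the right-hand side is at most $\eta$. Now use
Lemma~\ref{lem:tilt}(i), the inequality $e^x-1-x\leq x^2$ for $|x|\leq1$, and $\cT_\infty[f]=0$:
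\[
    \KL(\sfp,\sfp_{f_0})\leq\eta^2+\eta\leq\eps, \qquad
    |\cT_\infty[f_0]|=|\cT_\infty[h]|\leq2\eta.
\]
The network $\varphi=f_0-\cT_\infty[f_0]$ differs from $f_0$ only in its last bias. It satisfies
\eqref{eq:constraints}, because $M+3\eta\leq2M$. Finally, $\sfp_\varphi=\sfp_{f_0}$, and
\eqref{eq:product} gives $\KL(\sfp_T,\sfp_{\widetilde\psi})=\KL(\sfp,\sfp_\varphi)\leq\eps$.
\myendproof

\subsection{Proof of Theorem \ref{th:estim}}
\label{app:estim}

Choose $L,W,S,B$ according to the bounds of Theorem~\ref{th:approx} with $\eps=1/(2n^2)$ and
with $\smin$ in place of $\sdata$. Padding the approximating network with identity layers and
zero weights, we obtain $\widetilde\psi\in\cF$ with $H(\sfp_T,\sfp_{\widetilde\psi})\leq1/n$.
Write $\Delta_\psi=\log(\sfp_T/\sfp_\psi)$. In this proof, $\E$ denotes integration against
$\sfp_T$.

\step{Step 1: two exponential moments.}
Let $\psi=\psi_{\varphi,V,\sigma}\in\cF$. By \eqref{eq:constraints} and Lemma~\ref{lem:g},
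\[
    -CM-C\smin^{-2}(1+\|u\|^2)\leq\log\sfp_\varphi(u)\leq CM-\|u\|^2/(4s).
\]
The upper bound, \eqref{eq:product}, and $\sigma\leq1$ give
$\int e^{c(1+\|y\|^2)}\sfp_\psi\leq e^{C(M+D)}$. By Jensen's inequality,
\begin{equation}
\label{eq:mom1}
    \int e^{t(1+\|y\|^2)}\sfp_\psi(y)\dd y\leq e^{C\kappa t} \quad\text{for } 0\leq t\leq c.
\end{equation}
The lower bound, \eqref{eq:product}, and $\sfp_T\leq\smin^{-D}$ give
$\Delta_\psi(y)\leq C\kappa(1+\|y\|^2/D)$. Since $\E e^{c\|Y\|^2/D}\lesssim1$ by
Assumption~\ref{as:model}, we get
\begin{equation}
\label{eq:mom2}
    \E e^{2\lambda\Delta_\psi}\lesssim1 \quad\text{for } \lambda=c/\kappa\leq1/2.
\end{equation}

\step{Step 2: finitely many majorants.}
Suppose that the weights, the entries of $V$, and the values of $\sigma$ of two functions
$\psi,\psi'\in\cF$ differ by at most $\zeta$. Induction over the layers gives
\[
    |\varphi(u)-\varphi'(u')|\leq L(B+1)^L(\|W\|_\infty+1)^L
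    \big(\|u-u'\|_\infty+\zeta(1+\|u\|_\infty)\big).
\]
The operator norm of $V-V'$ is at most $D\zeta$. On $(0,1]$ we have $v(\sigma)\asymp\sigma^2$ and
$0<v'(\sigma)\leq2$, so $|a|+|a'|\lesssim\smin^{-4}$ on $[\smin,1]$. Therefore
\[
    |\psi(y)-\psi'(y)|\leq e^{CL\Lambda_n}\zeta\,(1+\|y\|^2).
\]
Let $t=c/(\kappa n^2)$ with $c$ small, and $\zeta=te^{-CL\Lambda_n}$. There are at most
$(L(\|W\|_\infty+1)^2)^S$ choices of $S$ positions for the non-zero weights. For each choice,
split the range of the $S+Dd+1$ parameters into cubes of side $\zeta$. Pick one member of $\cF$
in each cube that contains any, and apply Lemma~\ref{lem:tilt}(ii) to it with
$w(y)=t(1+\|y\|^2)$. In view of \eqref{eq:mom1}, we obtain functions $U_1,\dots,U_N$ with
\[
    \int U_j\leq1+n^{-2}, \qquad \log N\lesssim(S+D)\Lambda_n^2\log^2(en),
\]
such that each $\sfp_\psi$, $\psi\in\cF$, lies below one of them.

\step{Step 3: the Hellinger distance.}
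By Markov's inequality and the union bound, with probability at least $1-\delta/2$,
\begin{equation}
\label{eq:union}
    \prod_{i=1}^n\sqrt{\frac{U_j(Y_i)}{\sfp_T(Y_i)}}
    \leq\frac{2N}\delta\Big(\int\sqrt{U_j\sfp_T}\Big)^n \quad\text{for all } j.
\end{equation}
Put $H=H(\sfp_T,\sfp_{\widehat\psi})$ and take $j$ with $\sfp_{\widehat\psi}\leq U_j$. By the
Cauchy--Schwarz inequality,
\[
    \int\sqrt{U_j\sfp_T}\leq\int\sqrt{\sfp_{\widehat\psi}\,\sfp_T}
    +\int\sqrt{(U_j-\sfp_{\widehat\psi})\,\sfp_T}\leq1-\frac{H^2}2+\frac1n.
\]
Taking logarithms in \eqref{eq:union} and using \eqref{eq:erm}, we find
\[
    nH^2-2-2\log\frac{2N}\delta\leq\sum_{i=1}^n\Delta_{\widehat\psi}(Y_i)
    \leq\sum_{i=1}^n\Delta_{\widetilde\psi}(Y_i).
\]
To bound the last sum, note that $|1-e^{-\lambda x}|\leq|1-e^{-x/2}|$ for all real $x$. With
$\Delta=\Delta_{\widetilde\psi}$, the Cauchy--Schwarz inequality and \eqref{eq:mom2} yield
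\[
    \E e^{\lambda\Delta}-1\leq\E\big[|1-e^{-\Delta/2}|\,e^{\lambda\Delta}\big]
    \lesssim H(\sfp_T,\sfp_{\widetilde\psi})\leq1/n.
\]
By Markov's inequality, the sum is at most $(C+\log(2/\delta))/\lambda$ with probability at
least $1-\delta/2$. Hence $nH^2\lesssim\log N+\kappa\log(e/\delta)$ with probability at least
$1-\delta$.

\step{Step 4: the KL divergence.}
For all real $x$, we have $x+e^{-x}-1\lesssim(1+x_+)(1-e^{-x/2})^2$. Indeed, the ratio of the
two sides is continuous away from $0$ and has finite limits at $0$ and $\pm\infty$. For
$x_0\geq0$, the right-hand side is at most $(1+x_0)(1-e^{-x/2})^2+(x-x_0)_+$.

Substitute $x=\Delta_{\widehat\psi}(y)$ and $x_0=\lambda^{-1}\log n$, and integrate against
$\sfp_T$. Since $\E e^{-\Delta_{\widehat\psi}}=1$, inequality \eqref{eq:mom2} and Step~3 give
\[
    \KL(\sfp_T,\sfp_{\widehat\psi})
    \lesssim(1+x_0)H^2+\frac1\lambda\,\E e^{\lambda(\Delta_{\widehat\psi}-x_0)}
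    \lesssim\frac{\kappa\log(en)}n\Big(\log N+\kappa\log\frac e\delta\Big).
\]
Both $\log N$ and $\kappa$ are $\cO(D\smin^{-2d}\ell_n^{d+5}\Lambda_n^{d+3})$, and the theorem
follows.
\myendproof

\section{Proofs of the results from Section \ref{sec:insights}}
\label{app:lemmata}

\subsection{Proof of Lemma \ref{lem:g}}

Since $\cT[e^\varphi]\leq e^{2M}$, the function $g_\varphi$ is at least $e^{-2M}$ times the
density of $\cN(0,(r^2+s)I_d)$. This is the lower bound. For the upper bound, we apply Jensen's
inequality with respect to $\omega$, as in \cite{ppy}:
\[
    \log\cT[e^\varphi](x)\geq\int\Big(\varphi(u)+\log\frac{\sfq(u\,|\,x)}{\omega(u)}\Big)
    \omega(u)\dd u\geq-C-\frac{r^2\|x\|^2}{2s}.
\]
Inserting this into \eqref{eq:marginal} and using $2r^2\leq s$, we obtain
\[
    g_\varphi(u)\lesssim e^{-\|u\|^2/(2s)}\int e^{ru^\top x/s}\rho(x)\dd x
    =\exp\Big\{-\frac{\|u\|^2}{2s}+\frac{r^2\|u\|^2}{2s^2}\Big\}\leq e^{-\|u\|^2/(4s)}.
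\]
\myendproof

\subsection{Proof of Lemma \ref{lem:quadrature}}

Summing $P$ over the vertices of $[-2,2]^d$ shows that $I=\int e^{2\|z\|_1}\dd\sfm(z)\leq2^de^K$.
Fix an integer $k\geq1$. By Lemma~\ref{lem:richter}, some measure $\sum_iw_i\delta_{z_i}$ with
$w_i>0$ and at most $k^d+1$ atoms has the same integrals as $\sfm$ for $e^{2\|z\|_1}$ and for all
polynomials of degree less than $k$. For $u\in[-1,1]^d$,
\[
    \Big|e^{u^\top z}-\sum_{j<k}\frac{(u^\top z)^j}{j!}\Big|
    \leq\sum_{j\geq k}\frac{\|z\|_1^j}{j!}\leq2^{-k}e^{2\|z\|_1}.
\]
Integrating against both measures gives $|P(u)-\sum_iw_ie^{u^\top z_i}|\leq2^{1-k}I$.

Discard the atoms with $w_ie^{\|z_i\|_1}<2^{-k}$, and put $x_i(u)=u^\top z_i+\log w_i$ for the
others. Since $P(u)\geq e^{-K}$,
\[
    \Big|\frac1{P(u)}\sum_ie^{x_i(u)}-1\Big|\leq e^K2^{-k}(2I+k^d+1)\leq\frac\eta2
\]
for $k=\lceil C(K+\log(e/\eta))\rceil$. Taking logarithms proves the error bound. The retained
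atoms satisfy $2^{-k}e^{\|z_i\|_1}\leq w_ie^{2\|z_i\|_1}\leq I$. This gives first
$\|z_i\|_1\lesssim k$ and then $|\log w_i|\lesssim k$.
\myendproof

\subsection{Proof of Lemma \ref{lem:lse}}

We join networks in the usual way, through the identity $x=x_+-(-x)_+$. Sizes then add up to an
absolute factor, weight bounds of at least $1$ are preserved, and carrying a number through a
layer costs $\cO(1)$ weights. Let $[x]=x_+-(x-1)_+$ be the projection of $x$ onto $[0,1]$.

\step{Step 1: two functions on the unit interval.}
The Taylor coefficients of $e^x-1$ and of $\log(1+x/2)$ at $0$ satisfy $|c_j|\leq2^{1-j}$. For
$x\in[0,1]$, evaluate the Taylor polynomial of degree $m$ by Horner's rule, computing each of the
$m$ products within $2^{-m}$ by Lemma~\ref{lem:mult}. These errors add up to at most
$m2^{-m}\leq1$, so all intermediate values stay in $[-3,3]$. The total error is at most
$(m+2)2^{-m}$, and subtracting the output at $0$ at most doubles it.

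For $\alpha\in(0,1)$, take $m\asymp\log(e/\alpha)$ and use $[x]$ as the input. We obtain networks
$E_\alpha$ and $F_\alpha$ that vanish on $(-\infty,0]$ and approximate $e^{[x]}-1$ and
$\log(1+[x]/2)$ within $\alpha$ on $\R$. They have depth and size $\cO(\log^2(e/\alpha))$ and
weights $\cO(1)$.

\step{Step 2: longer intervals.}
Let $\alpha=\eta/7$ and $J=\lceil\log(N/\alpha)\rceil$. Split $e^t=\int_{-\infty}^te^z\dd z$ at the
negative integers, and $\log y=\int_1^y\mathrm{d}z/z$ at the powers of $3/2$. For $t\leq0$ and
$y\in\R$, this gives
\[
    e^t=\sum_{j\geq1}e^{-j}\big(e^{[t+j]}-1\big), \qquad
    \log\bar y=\sum_{j=0}^{3J-1}\log\Big(1+\tfrac12\big[2(2/3)^jy-2\big]\Big),
\]
where $\bar y$ is the projection of $y$ onto $[1,(3/2)^{3J}]$, an interval containing $[1,N]$.
Accordingly, define
\[
    E(t)=\sum_{j=1}^Je^{-j}E_\alpha(t+j), \qquad
    F(y)=\sum_{j=0}^{3J-1}F_{\alpha/(3J)}\big(2(2/3)^jy-2\big).
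\]
Then $|F(y)-\log\bar y|\leq\alpha$. The terms of $E(t)$ with $j\leq-t$ are exact, so
\[
    |E(t)-e^t|\leq\alpha\sum_{j>-t}e^{-j}+e^{-J}\leq2\alpha e^t+\frac\alpha N
    \quad\text{for } t\leq0.
\]

\step{Step 3: assembling the network.}
Compute $x_*=\max_ix_i$ exactly by a binary tree, using $a\vee b=a+(b-a)_+$. The network outputs
$x_*+F(y')$, where $y'=\sum_iE(x_i-x_*)$. The desired value is $x_*+\log y$, where
$y=\sum_ie^{x_i-x_*}\in[1,N]$. By Step~2, $|y'-y|\leq2\alpha y+\alpha\leq3\alpha y$, and
projecting $y'$ does not increase its distance from $y$. The error is therefore at most
$\alpha+6\alpha=\eta$.

The tree, together with the copies of $x_i$ carried past it, has depth $\cO(\log(eN))$ and size
$\cO(N\log(eN))$. It is followed by $NJ$ parallel copies of $E_\alpha$ and then by $3J$ parallel
copies of $F_{\alpha/(3J)}$. Each of the latter has depth and size of order
$\log^2(eJ/\alpha)\lesssim\log N+\log^2(e/\eta)$, because $\log^2J\lesssim J$. All weights are
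$\cO(J)$. Adding these contributions gives the stated bounds.
\myendproof

\subsection{Proof of Lemma \ref{lem:tilt}}

Let $(X,Y)\sim\pi_\psi$. Directly from \eqref{eq:marginal},
\[
    \pi_{\psi+h}(x,y)=\pi_\psi(x,y)\,\frac{e^{h(y)}}{\E[e^{h(Y)}\,|\,X=x]}.
\]
Passing to marginals does not increase the KL divergence, and $\log t\leq t-1$ gives
\[
    \KL(\pi_\psi,\pi_{\psi+h})=\E\log\E[e^{h(Y)}\,|\,X]-\E h(Y)\leq\E\big[e^{h(Y)}-1-h(Y)\big].
\]
This proves (i). If $|h|\leq w$, then $1/\E[e^{h(Y)}\,|\,X]\leq\E[e^{w(Y)}\,|\,X]$ by Jensen's
inequality. Hence $\sfp_{\psi+h}$ is bounded by
\[
    U(y)=e^{w(y)}\int\pi_\psi(x,y)\,\E[e^{w(Y)}\,|\,X=x]\dd x,
\]
and $\int U=\E\big[(\E[e^{w(Y)}\,|\,X])^2\big]\leq\E e^{2w(Y)}$. This proves (ii).
\myendproof

\section{Auxiliary results}
\label{app:aux}

The first fact is the existence and uniqueness of Schr\"odinger potentials for the integrable
cost $\|y-rx\|^2/(2s)$, written in the notation \eqref{eq:marginal}. It underlies the very
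definition of $\nu_T^*$.

\begin{Lem}[{\cite{rt}; \cite[Theorem 4.2]{nutz}}]
\label{lem:system}
    For each positive probability density $\sfp'$ on a Euclidean space with a finite second
    moment, there is a log-potential $\psi$ with $\sfp_\psi=\sfp'$ almost everywhere. It is unique
    up to an additive constant and changes on a null set.
\end{Lem}

The second is Richter's form of Carath\'eodory's theorem; see also \cite{bt}.

\begin{Lem}[{\cite{richter}; \cite[Theorem 1.24]{schm}}]
\label{lem:richter}
    If $N$ real functions are integrable with respect to a positive measure, then some positive
    combination of at most $N$ point masses gives each of them the same integral.
\end{Lem}

The third is Yarotsky's multiplication network.

\begin{Lem}[{\cite[Proposition 3]{yarotsky}; \cite[Proposition III.3]{epgb}}]
\label{lem:mult}
    For each integer $m\geq1$, some ReLU network of depth and size $\cO(m)$, with weights
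    $\cO(1)$, approximates $(x,y)\mapsto xy$ within $2^{-m}$ on $[-3,3]^2$.
\end{Lem}

\end{document}
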